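# The Multi-Objective Knowledge Gradient Can Be Logarithmically Slow on Non-Convex Pareto Fronts, Even Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost-weighted multi-objective knowledge gradient (C-MOKG) relies on linear scalarizations, which never select the non-convex parts of a Pareto front. In experiments it nevertheless attains a competitive hypervolume. We show how far this can persist asymptotically, for exact observations of independent Matérn objectives of smoothness $\nu>2$ on a $D$-dimensional cube. Almost surely, if all weighted sums have their maximizers in the interior, only $\Theta((\log N)^{D/(2\nu)})$ of the first $N$ evaluations fall outside a given small neighborhood of those maximizers. On an open set of problems with two inputs and two objectives, the hypervolume regret has exact order $(\log N)^{-(\nu-1)/\nu}$ in probability, whereas a regular grid converges polynomially. These results hold both for random scalarizations and for expectation over scalarizations. On a second open set, random scalarizations converge polynomially while expectation over scalarizations remains logarithmic.

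## 1 Introduction

Multi-objective Bayesian optimization models several expensive objectives with Gaussian processes (GPs) and samples them sequentially to locate the Pareto front. A convenient way to value a sample is to ask how much it helps a decision maker who maximizes a weighted sum of the objectives. Designs which maximize some weighted sum are called *supported*. A non-convex front also contains unsupported designs, which no such decision maker would choose [8].

Buckingham, Rojas Gonzalez and Branke [5] use weighted sums to define C-MOKG, an extension of the multi-attribute knowledge gradient [1] to objectives that are evaluated separately. They prove consistency for every linear utility. They also find, to their surprise, that its hypervolume is competitive on non-convex fronts, and suggest that the data it collects are informative about the whole front. Their consistency proof supports this in the limit, since it shows that the posterior mean recovers every objective up to a constant.

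In this paper, we ask whether this can be strengthened to a polynomial rate for the hypervolume. It cannot, even with a correct model and no noise. Our setting is that of independent Matérn objectives with $\nu>2$ on a cube, and we prove four results.

1. The largest posterior standard deviation is almost surely $O((\log N)^{-1/2})$. This gives a logarithmic hypervolume guarantee.
2. If the supported designs lie in the interior, this bound on the standard deviation is sharp. Each objective is then evaluated only $\Theta((\log N)^{D/(2\nu)})$ times away from them, whatever the costs.
3. Near the two-dimensional Fonseca–Fleming problem, the hypervolume regret has exact order $(\log N)^{-(\nu-1)/\nu}$ in probability. For the Matérn-5/2 kernel used in [5], this is $(\log N)^{-3/5}$.
4. Near a modification of that problem, expectation over scalarizations obeys the same lower bound, while random scalarizations achieve $O(N^{-1/6})$ in probability.

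**Related Work.** Bect et al. [3] prove consistency of the knowledge gradient on continuous domains, and Li and Gao [12] give finite-time bounds for finitely many independent alternatives. Takeno [19] lists its finite-sample analysis for GP models as open. A recent consistency theorem for another decoupled method assumes that the evaluations of each objective become dense [14]. Polynomial hypervolume bounds are available for nonlinear scalarizations combined with bandit algorithms [10]. We know of no earlier convergence rate or lower bound for C-MOKG.

The closest precedent for our mechanism is due to Ryzhov [15]. He shows that, with noise and finitely many independent alternatives, expected improvement samples inferior alternatives only logarithmically often. The reason is that a Gaussian tail competes with an acquisition value that decays polynomially. In our setting there is no noise, and the polynomial term comes from the continuum of weights.

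We must also exclude the possibility that distant points are sampled because they are correlated with supported ones. This is a form of the screening effect [18]. Localization arguments give exponential screening for kernels of integer Sobolev order and evenly spread designs [11, 16]. We adapt this approach to real orders and arbitrarily clustered designs.

## 2 Problem Definition

Let $\mathcal X\subset\mathbb R^D$ be a closed cube and let $f=(f_1,\dots,f_M)$, with $M\ge2$. The components are independent GPs with constant means and isotropic Matérn kernels of common smoothness $\nu>2$. Their means, variances and length scales are arbitrary and known. Evaluating $f_m$ costs $c_m>0$ and returns its exact value. A fixed initial design evaluates each objective at least once. These assumptions hold throughout.

With $\Lambda$ the standard simplex, the *supported set* is the compact set
$$\Sigma=\bigcup_{\lambda\in\Lambda}\operatorname*{arg\,max}_{x\in\mathcal X}\lambda\cdot f(x).$$

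Let $\mu_N$ be the posterior mean after $N$ further evaluations, and let $S_N$ be the Pareto set of $\mu_N$. Fix a reference point $r^{\rm ref}$, which may depend on $f$. Write $\mathrm{HV}(S)$ for the volume of $\bigcup_{x\in S}\{v:r^{\rm ref}\le v\le f(x)\}$. The *hypervolume regret* is
$$R_N=\mathrm{HV}(\mathcal X)-\mathrm{HV}(S_N).$$
This is the metric that [5] approximates using 1000 points. Our lower bounds apply equally to any subset of $S_N$.

We write $R_N=O_P(a_N)$ or $R_N=\Omega_P(a_N)$ if, respectively, $R_N/a_N$ or $a_N/R_N$ is asymptotically bounded in probability. We write $\Theta_P$ if both hold.

## 3 Background

**Posterior Updates.** Let $k_{n,m}$ and $s_{n,m}$ be the posterior covariance and standard deviation of $f_m$ after $n$ steps, and put $s_n=\max_{m}\max_{x\in\mathcal X}s_{n,m}(x)$. Evaluating $f_m(x)$ adds $Z\varphi_x$ to the posterior mean of $f_m$, where $Z$ is standard normal and
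$$\varphi_x=k_{n,m}(\cdot,x)/s_{n,m}(x).$$
We suppress $n$ and $m$ in this notation, and set $\varphi_x=0$ if $f_m(x)$ is already known.

**C-MOKG.** Define
$$G_{n,m}(\varphi;\lambda)=\mathbb E_Z\max_{\mathcal X}(\lambda\cdot\mu_n+\lambda_mZ\varphi)-\max_{\mathcal X}\lambda\cdot\mu_n,$$
$$\alpha_n(x,m)=\frac1{c_m}\int_\Lambda G_{n,m}(\varphi_x;\lambda)\,\pi_{n+1}(d\lambda).$$
Here $\pi_1,\pi_2,\dots$ are i.i.d. random probability measures on $\Lambda$, independent of $f$, whose mean is the uniform distribution. This covers:

- *expectation over scalarizations*, where $\pi_n$ is uniform;
- *random scalarizations*, where $\pi_n$ is a point mass at a uniform weight;
- randomized quasi-Monte-Carlo samples, redrawn at every step.

The supremum of $\alpha_n$ need not be attained. We therefore fix $\gamma\in(0,1]$ and allow any measurable choice, based on the history and $\pi_{n+1}$, such that
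$$\alpha_n(x_{n+1},m_{n+1})\ge\gamma\sup\alpha_n.\tag{1}$$
The analysis in [5] allows an additive tolerance instead. That tolerance may vanish arbitrarily slowly, so it would not determine a rate.

## 4 How C-MOKG Explores

Our first result quantifies the sense in which C-MOKG learns the whole front.

**Theorem 1.** *Almost surely, $s_N=O((\log N)^{-1/2})$. Moreover,*
$$R_N=O_P\Big(\sqrt{\log\log N/\log N}\Big).$$

By comparison, a regular grid has $s_N=O(N^{-\nu/D})$ [20], and the same proof gives it regret $O_P(N^{-\nu/D}\sqrt{\log N})$. Our main result shows that C-MOKG can explore as slowly as Theorem 1 permits.

**Theorem 2 (Evaluations away from the supported set).** *The event $\{\Sigma\subset\operatorname{int}\mathcal X\}$ has positive probability. Almost surely on this event, for every neighborhood $U$ of $\Sigma$ such that $\mathcal X\setminus U$ has non-empty interior, and for every objective $m$,*
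$$\#\{n\le N:\ m_n=m,\ x_n\notin U\}=\Theta\big((\log N)^{D/(2\nu)}\big).$$
*Furthermore, $s_N=\Theta((\log N)^{-1/2})$ on this event. The implied constants may depend on $U$ and on the realization.*

The proof has three parts. First, $n$ evaluations cannot be extremely close to the maximizers of most weighted sums, so $\sup\alpha_n\ge n^{-C}$. Second, a distant evaluation has a vanishing fraction of this value through its effect near $\Sigma$. It must therefore earn its value by creating a new maximizer, which has probability at most $C\exp(-c/\|\varphi_x\|_\infty^2)$. Third, only a few updates can be large enough for this to compete with $n^{-C}$. Both theorems are proved in Appendix A.

## 5 Examples

Take $D=M=2$ and $\mathcal X=[-2,2]^2$, and write $x=(t,y)$. Since the length scales are arbitrary, any other square is equivalent. With $p=(1,0)$, the Fonseca–Fleming problem [9] can be written as
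$$f_1^\circ(x)=e^{-|x-p|^2},\qquad f_2^\circ(x)=e^{-|x+p|^2}.$$
Its Pareto set is the segment $[-p,p]$, whose middle is unsupported.

On the events below we assume $r^{\rm ref}\le(\frac14,\frac14)$. This holds for the origin, and for a reference point just below the nadir as in [5]. Every open $C^2$ ball has positive prior probability, so the conditioning below is well defined.

### 5.1 The Exact Order of the Hypervolume Regret

**Theorem 3.** *There is $\eta>0$ such that, conditionally on $\|f-f^\circ\|_{C^2}<\eta$, every version of C-MOKG in Section 3 satisfies*
$$R_N=\Theta_P\big((\log N)^{-(\nu-1)/\nu}\big).$$
*In particular, under the unconditioned prior, $\mathbb E R_N\ge c(\log N)^{-(\nu-1)/\nu}$ for some $c>0$ and all large $N$.*

For Matérn-5/2 objectives, keeping the expected regret below a small $\epsilon$ therefore requires $\exp(c\,\epsilon^{-5/3})$ evaluations.

### 5.2 Comparison to Random Scalarizations

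The experiments in [5] favor expectation over scalarizations, as measured by linear utility. For the hypervolume, the asymptotic comparison can go the other way. Add a bump at the corner $z=(2,2)$ by setting
$$f^\dagger=(f_1^\circ+2\beta,\ f_2^\circ),\qquad\beta(t,y)=\max(t+y-3,0)^3.$$

**Theorem 4.** *There is $\eta>0$ such that, conditionally on $\|f-f^\dagger\|_{C^2}<\eta$:*

1. *expectation over scalarizations has $R_N=\Omega_P((\log N)^{-(\nu-1)/\nu})$;*
2. *random scalarizations have $R_N=O_P(N^{-1/6})$.*

When a random weight selects the corner, small changes in the posterior mean do not move the maximizer. There is then nothing to refine locally, and the step explores. The averaged acquisition function always has interior maximizers to refine. This example also shows that the interior assumption cannot simply be removed from Theorem 2. Theorems 3 and 4 are proved in Appendix B.

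## 6 Conclusion

For smooth Matérn objectives observed exactly, C-MOKG recovers the hypervolume of a non-convex front, but it admits no general polynomial guarantee. Devoting a fixed fraction of the evaluations to a space-filling design, as Bull [6] does with random points for expected improvement, restores a polynomial rate by inequality (6) below.

Our results are asymptotic and do not contradict the finite-budget experiments in [5]. They assume known hyper-parameters and exact inner maximization, so they do not cover the fixed inner grid used there. We also leave open the general case of supported sets that meet the boundary.

## A Proofs of the Exploration Results

We write $\|\cdot\|_\infty$ for the supremum over $\mathcal X$, and $A^r$ for the closed $r$-neighborhood of $A$ in $\mathbb R^D$. For real $N>1$, put
$$\varepsilon_N=(\log N)^{-1/2},\qquad h_N=\varepsilon_N^{1/\nu}.$$
Positive constants $c,C$ may change from line to line. In almost sure statements they may depend on the realization, but never on $n,N,x$ or $\lambda$.

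### A.1 Statistical Model

Let $\mathcal F_n$ contain the data and the measures $\pi_j$ up to step $n$. Given $\mathcal F_n$, the objectives are independent GPs with the usual posterior formulas [3]. We use three standard facts.

- Matérn paths with $\nu>2$ are $C^2$ [7], and Gaussian norms are integrable [4]. The martingale $\mu_n$ therefore converges almost surely in $C^2(\mathcal X)$ [13]. The same argument is used in $C(\mathcal X)$ in [3, 5].
- The support of a centered Gaussian measure is the closure of its Cameron–Martin space [4]. Here that space contains all polynomials on $\mathcal X$, so the prior has full support in $C^2(\mathcal X)$.
- A $C^1$ random field from $\mathbb R^D$ to a space of larger dimension, with uniformly bounded one-point densities, almost surely has no zero [2, Proposition 6.11]. Since $M\ge2$, the Jacobian $\nabla f$ is almost surely nowhere the zero matrix.

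Fix an objective and put $\tau=\nu+D/2$. Its reproducing kernel Hilbert space $H$ on $\mathbb R^D$ has inner product
$$\langle u,v\rangle=\int w\,\hat u\,\overline{\hat v},\qquad w(\xi)=w_0(\kappa^2+|\xi|^2)^\tau,$$
for some $w_0,\kappa>0$. Its norm $\|\cdot\|$ satisfies $\|u\|_{C^2(\mathbb R^D)}\le C\|u\|$.

Let $P$ be the set where this objective has been evaluated, and let $H_P$ be the subspace of functions vanishing on $P$. Its reproducing kernel is the posterior covariance $k_P$. Thus the posterior standard deviation $s_P(x)$ is the norm of evaluation at $x$ on $H_P$, and likewise for derivatives. For $x\notin P$, the update $\varphi_x$ is a unit vector in $H_P$.

**Lemma 5.** *Let $u\in H$ with $\|u\|=1$.*

*(a) $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/\nu}$.*

*(b) If $y\in\mathcal X$ and $|u(y)|\ge\varepsilon>0$, then $\int_{\mathcal X\cap B(y,\varepsilon^{1/\nu})}u^2\ge c\,\varepsilon^{2+D/\nu}$.*

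*(c) If $\operatorname{dist}(x,P)\ge\rho$ with $\rho\le1$, then $s_P(x)\ge c\rho^\nu$. Every unit directional derivative at $x$ has posterior standard deviation at least $c\rho^{\nu-1}$.*

*Proof.* Choose a smooth $\omega$ with integral one and vanishing moments of orders $1,\dots,\lceil\tau\rceil$. Take it supported in the unit ball and in an orthant pointing from $y$ into $\mathcal X$. The Fourier multiplier of $u\mapsto u-\int u(\cdot+ha)\omega(a)\,da$ is bounded by $C\min(1,|h\xi|^\tau)$. For $j\in\{0,1\}$ and $h$ at most half the side length, Cauchy–Schwarz gives
$$|\nabla^ju(y)|\le Ch^{\nu-j}+Ch^{-j-D/2}\|u\|_{L^2(\mathcal X\cap B(y,h))}.$$
Take $h=c\|u\|_\infty^{1/\nu}$ for (a), and $h=c\varepsilon^{1/\nu}$ for (b).

For (c), use the test functions $\rho^\nu b((\cdot-x)/\rho)$, where $b$ is smooth and supported in the open unit ball. They lie in $H_P$ and have bounded norm. Choose $b$ with unit value, or unit directional derivative, at zero. ∎

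Let $\varphi^{(n)}$ be the update selected at step $n$. This step reduces one posterior variance function by $(\varphi^{(n)})^2$, so
$$\sum_{n>j}\varphi^{(n)}(y)^2\le Ms_j^2\qquad(y\in\mathcal X).\tag{2}$$
Integrating and using Lemma 5(b), we find that at most $C\varepsilon^{-2-D/\nu}$ steps have $\|\varphi^{(n)}\|_\infty\ge\varepsilon$. Since $\nu>2$,
$$\|\varphi^{(n)}\|_\infty\le N^{-2/(D+4)}\quad\text{for all but }o(N)\text{ steps }n\le N.\tag{3}$$

Finally, if $a$ maximizes $\lambda\cdot\mu_n$, then
$$G_{n,m}(\varphi;\lambda)=\mathbb E_Z\max_{y\in\mathcal X}\big[\lambda\cdot(\mu_n(y)-\mu_n(a))+\lambda_mZ(\varphi(y)-\varphi(a))\big].\tag{4}$$
The maximum in (4) lies between $0$ and $2|Z|\,\|\varphi\|_\infty$.

### A.2 Two Lower Bounds on the Acquisition Function

**Lemma 6.** *Fix $\ell>0$. Almost surely, at every $n$ for which $\pi_{n+1}\{\lambda:\min_m\lambda_m\ge\ell\}\ge\frac12$,*
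$$\sup\alpha_n\ge\exp(-C/s_n^2).\tag{5}$$

*Proof.* Choose $(x,m)$ with $s_{n,m}(x)=s_n$. Then $\varphi_x(x)=s_n$, while $\varphi_x$ vanishes at an initial point. For any $a$, one of these two points $y$ satisfies $|\varphi_x(y)-\varphi_x(a)|\ge s_n/2$.

The means $\mu_n$ are uniformly bounded. If $\lambda_m\ge\ell$, the maximum in (4) is therefore at least $\ell s_n|Z|/2-C$ for one sign of $Z$. Hence $G_{n,m}(\varphi_x;\lambda)\ge\mathbb P(Z\ge C/s_n)$. Integrating over $\lambda$ gives (5), since $s_n$ is bounded. ∎

*Proof of Theorem 1.* For small $\ell$, the condition of Lemma 6 has positive probability, so it holds at a positive limiting fraction of the steps. By (3), for all large $N$ it holds at some $n<N$ with $\|\varphi^{(n+1)}\|_\infty\le N^{-2/(D+4)}$. Then (1), (4) and (5) give
$$\exp(-C/s_n^2)\le CN^{-2/(D+4)}.$$
Thus $s_N\le s_n\le C\varepsilon_N$.

For each $x$ there is $x'\in S_N$ with $\mu_N(x')\ge\mu_N(x)$. Every coordinate of $f(x')$ is then at least that of $f(x)$ minus $2\|f-\mu_N\|_\infty$. Also, the posterior canonical metric of each objective is at most $\min(2s_N,C|x-x'|)$. These observations and Dudley's entropy bound give
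$$R_N\le C'\|f-\mu_N\|_\infty,\qquad\mathbb E\big[\|f-\mu_N\|_\infty\mid\mathcal F_N\big]\le Cs_N\sqrt{\log(2+1/s_N)},\tag{6}$$
where $C'$ depends only on $f$ and $r^{\rm ref}$. The conditional Markov inequality completes the proof. ∎

Since $\mathbb E|f(x)-\mu_n(x)|^2\le M\,\mathbb Es_n^2\to0$, we now know that $\mu_n\to f$ in $C^2$ almost surely.

**Lemma 7.** *Let $\Lambda_0=\Lambda$. For expectation over scalarizations, $\Lambda_0$ may instead be any fixed subset of positive measure. Consider the event that some compact subset of $\operatorname{int}\mathcal X$ contains all maximizers of $\lambda\cdot\mu_n$, for all $\lambda\in\Lambda_0$ and all large $n$. Almost surely on this event, $\sup\alpha_n\ge n^{-C}$ for all large $n$.*

*Proof.* Let $B_n$ be the set of weights $\lambda$ for which some evaluated point $x$ satisfies
$$|\nabla\mu_n(x)|\ge n^{-1}\quad\text{and}\quad|\nabla(\lambda\cdot\mu_n)(x)|\le n^{-4}.$$
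For $b\in\mathbb R^M$, the set $\{\lambda:|\lambda\cdot b|\le\delta\}$ has uniform measure at most $C\delta/|b|$, because the cone joining it to the origin lies in a slab of width $2\delta/|b|$. Thus $B_n$ has measure at most $Cn^{-2}$, with $C$ deterministic. Since $\pi_{n+1}$ is independent of $\mathcal F_n$, Markov's inequality and Borel–Cantelli give $\pi_{n+1}(B_n)<\frac12$ eventually. In both cases of the lemma, $\pi_{n+1}(\Lambda_0\setminus B_n)\ge c$ for large $n$.

Take $\lambda\in\Lambda_0\setminus B_n$, a maximizer $a$ of $\lambda\cdot\mu_n$, and $m$ with $\lambda_m\ge1/M$. For large $n$ we have $|\nabla\mu_n|\ge c$ everywhere. The gradient of $\lambda\cdot\mu_n$ vanishes at $a$ and is uniformly Lipschitz. Hence $a$ is at distance at least $cn^{-4}$ from all evaluated points.

Let $g\in H_P$ represent $u\mapsto\partial_1u(a)$ for objective $m$, and put $v=\|g\|$. Then $\partial_1g(a)=v^2$, and Lemma 5(c) gives $cn^{-4(\nu-1)}\le v\le C$. Lemma 5(a), applied to $g/v$, gives $\|g\|_\infty\ge cv^3$. Since $g$ is uniformly Lipschitz, there is a set of $x\in\mathcal X$ of volume at least $cv^{3D}$ on which
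$$b_x:=|\partial_1\varphi_x(a)|=|g(x)|/s_P(x)\ge cv^3.$$

For such $x$ and $1\le|Z|\le2$, substitute $y=a\pm\sigma e_1$ in (4), with the favorable sign. By Taylor's theorem, the maximum is at least $b_x\sigma/M-C\sigma^2$. Taking $\sigma=cb_x$, small enough that $y\in\mathcal X$, gives $G_{n,m}(\varphi_x;\lambda)\ge cv^6$. Therefore
$$\sum_m\int_{\mathcal X}G_{n,m}(\varphi_x;\lambda)\,dx\ge n^{-C}.$$
Integrate over $\Lambda_0\setminus B_n$ and use $G_{n,m}\ge0$ elsewhere. ∎

### A.3 Screening for Arbitrary Designs

The next lemma is an inequality of Caccioppoli type. Its proof combines two standard devices from elliptic theory: a localization identity and an iteration over cutoffs. The essential point is that the constant does not depend on $P$.

**Lemma 8.** *Let $A$ be compact and $0<r\le1$. Suppose that $A^r$ has volume at most $Br^D$ and distance at least $r_0>0$ from $\mathbb R^D\setminus\mathcal X$. Let $g\in H_P$ be orthogonal to every element of $H_P$ that vanishes on $A$. Then $g$ agrees outside $A^r$ with some $\tilde g\in H_P$ satisfying $\|\tilde g\|\le Cr^{-\nu}\|g\|_\infty$. In particular,*
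$$|g(y)|\le Cr^{-\nu}s_P(y)\,\|g\|_\infty\qquad(y\in\mathcal X\setminus A^r).\tag{7}$$
*The constant depends only on the kernel, $B$ and $r_0$.*

*Proof.* If $\|g\|_\infty=0$, then $g$ vanishes on $A$ and is orthogonal to itself, so $g=0$. Otherwise normalize so that $\|g\|_\infty=r^\nu$.

*Cutoffs.* Put $d=\operatorname{dist}(\cdot,A)$. Let $\psi_{\rho,\delta}$ be the convolution of $\mathbf 1_{A^\rho}$ with a standard non-negative mollifier of radius $\delta$. It equals one on $\{d\le\rho-\delta\}$ and zero on $\{d\ge\rho+\delta\}$. Set $\delta_k=2^{-k}r/20$ and
$$E_k=\sup\Big\{\|(1-\psi_{\rho,\delta_k})g\|:\ |\rho-r/2|\le4\textstyle\sum_{j<k}\delta_j\Big\}.$$
All these cutoffs equal one on $A$ and are supported in $A^r$. It suffices to prove $E_0\le C$.

Fix a cutoff $\psi=\psi_{\rho,\delta}$ at level $k$, and write $\psi(x)=\int\tilde\psi(a)e^{ia\cdot x}da$. Cauchy–Schwarz and Plancherel give
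$$\int(1+\delta|a|)^{2\tau}|\tilde\psi(a)|\,da\le C(r/\delta)^{D/2}.\tag{8}$$
Multiplication by $\psi$ on $H$ has norm at most $C\int(1+|a|)^\tau|\tilde\psi(a)|\,da$. Hence, for fixed $g$ and $r$, the sequence $E_k$ grows at most exponentially.

Define the symmetric bilinear form
$$Q(u,v)=\langle\psi u,\psi v\rangle-\tfrac12\langle\psi^2u,v\rangle-\tfrac12\langle u,\psi^2v\rangle.$$
By assumption, $\langle g,(1-\psi)^2g\rangle=0$. Subtracting this from $\|(1-\psi)g\|^2$ and expanding gives $\|(1-\psi)g\|^2=Q(g,g)$.

Put $\psi_\pm=\psi_{\rho\pm4\delta,\delta/2}$, which are cutoffs at level $k+1$, and put $\theta=\psi_+-\psi_-$. Then
$$Q(g,g)=Q(\theta g,\theta g)+Q\big((1-\theta)g,(1+\theta)g\big),\tag{9}$$
with $\|\theta g\|\le2E_{k+1}$ and $\|\theta g\|_{L^2}\le Cr^\tau$.

*The first term of (9).* Taking Fourier transforms and symmetrizing in $a,b$ gives
$$Q(u,u)=-\tfrac12\iiint\tilde\psi(a)\tilde\psi(b)\,w_{a,b}(\xi)\,\hat u(\xi)\overline{\hat u(\xi+a+b)}\,d\xi\,da\,db,$$
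where $w_{a,b}(\xi)=w(\xi+a+b)-w(\xi+a)-w(\xi+b)+w(\xi)$. This second difference is bounded in absolute value by $C|a||b|(1+|\xi|+|a|+|b|)^{2\tau-2}$, and hence by
$$C\delta^{-2}(1+\delta|a|)^{2\tau}(1+\delta|b|)^{2\tau}(\delta^{-1}+|\xi|)^{\tau-1}(\delta^{-1}+|\xi+a+b|)^{\tau-1}.$$
Cauchy–Schwarz in $\xi$, inequality (8) and Hölder's inequality yield
$$|Q(u,u)|\le C(r/\delta)^D\big(\delta^{-2\tau}\|u\|_{L^2}^2+\delta^{-2}\|u\|_{L^2}^{2/\tau}\|u\|^{2-2/\tau}\big).$$
For $u=\theta g$, the right side is at most $C^{k+1}(1+E_{k+1}^{2-2/\tau})$.

*The second term of (9).* Write $u=(1+\theta)g$ and $(1-\theta)g=\psi_-g+(1-\psi_+)g$. We have $\psi=1$ on the support of the first summand and $\psi=0$ on that of the second. The term therefore equals
$$-\tfrac12\langle\psi_-g,(1-\psi)^2u\rangle-\tfrac12\langle(1-\psi_+)g,\psi^2u\rangle.$$
In each inner product, both functions are bounded by $2|g|$, their supports are at least $2\delta$ apart, and one is supported in $A^r$.

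Away from the origin, the inverse Fourier transform of $w$ is a function bounded by $C|x|^{-D-2\tau}$. This is the standard kernel estimate for a symbol of order $2\tau$ [17, Section VI.4]. We have $|g|\le r^\nu$ on $\mathcal X$, and $|g|=|(1-\psi)g|\le CE_k$ outside $\mathcal X$. The term is thus bounded by
$$Cr^{D+\nu}\big(\delta^{-2\tau}r^\nu+r_0^{-2\tau}E_k\big)\le C^{k+1}+CE_k.$$

*Iteration.* Combining these estimates and taking the supremum over $\psi$ gives
$$1+E_k\le C^{k+1}(1+E_{k+1})^{1-1/\tau}.$$
Take logarithms and iterate. The remainder vanishes because $\log(1+E_k)=O(k)$. We obtain
$$\log(1+E_0)\le\log C\sum_{k\ge0}(k+1)(1-1/\tau)^k=\tau^2\log C.\qquad∎$$

### A.4 Counting the Evaluations

**Lemma 9.** *Almost surely on $\{\Sigma\subset\operatorname{int}\mathcal X\}$, for every neighborhood $U$ of $\Sigma$, all sufficiently late steps with $x_n\notin U$ satisfy $\|\varphi^{(n)}\|_\infty\ge c\varepsilon_n$.*

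*Proof.* Choose $r\le1$ with $\Sigma^{3r}\subset U\cap\operatorname{int}\mathcal X$, and put $A=\Sigma^r$. Fix a large $n$, an objective $m$ and $x\notin U$.

Outside $A$, every $\lambda\cdot f$ is below its maximum by a margin that is uniform in $\lambda$, by compactness. Since $\mu_n\to f$,
$$\text{all maximizers of }\lambda\cdot\mu_n+\lambda_mZ\varphi_x\text{ lie in }A\quad\text{if }|Z|\,\|\varphi_x\|_\infty\le c.\tag{10}$$
In particular, Lemma 7 applies.

Let $L$ be a finite signed measure on $A$, and let $g(y)=\int k_P(a,y)\,L(da)$ be its representer in $H_P$. Then $g$ satisfies the hypothesis of Lemma 8, and $g(y)=s_P(y)L(\varphi_y)$. Inequality (7) gives
$$|L(\varphi_x)|\le Cs_n\sup_{y\in\mathcal X}|L(\varphi_y)|.\tag{11}$$

The rest of the proof uses only (10), (11) and $\sup\alpha_n\ge n^{-C}$. By (11) and the Hahn–Banach theorem, $\varphi_x|_A$ belongs to $Cs_n$ times the closed convex hull of $\{\pm\varphi_y|_A:y\in\mathcal X\}$ in $C(A)$. Consider the functional
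$$\mathcal G(\varphi)=\frac1{c_m}\int\Big[\mathbb E_Z\max_A(\lambda\cdot\mu_n+\lambda_mZ\varphi)-\max_A\lambda\cdot\mu_n\Big]\pi_{n+1}(d\lambda).$$
It is continuous, convex, even and zero at zero. It satisfies $\mathcal G(\varphi_y)\le\alpha_n(y,m)$, because $A$ contains the current maximizers. Since $s_n\to0$, for large $n$ we obtain
$$\mathcal G(\varphi_x)\le Cs_n\sup\alpha_n\le\tfrac\gamma2\sup\alpha_n.$$
By (4) and (10),
$$\alpha_n(x,m)-\mathcal G(\varphi_x)\le C\,\mathbb E\big[|Z|\,\mathbf 1\{|Z|\,\|\varphi_x\|_\infty>c\}\big]\le C\exp(-c/\|\varphi_x\|_\infty^2).$$
If $(x,m)$ is selected, (1) shows that the left side is at least $\frac\gamma2n^{-C}$. Taking logarithms proves the lemma. ∎

**Lemma 10.** *Consider a realization with $s_n=O(\varepsilon_n)$. Let $K\subset\mathcal X$, and suppose that $\|\varphi^{(n)}\|_\infty\ge c\varepsilon_n$ for all large $n$ with $x_n\in K$.*

*(a) Only $O(h_N^{-D})$ of the first $N$ evaluations lie in $K$.*

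*(b) If $K$ is a compact subset of $\operatorname{int}\mathcal X$, only $O(h_N^{-1})$ of them lie in $K\cap\Gamma^{h_N}$, uniformly over curves $\Gamma$ of length at most one.*

*Proof.* First consider steps $\sqrt N<n\le N$ with $x_n\in K$, for large $N$. By Lemma 5(b), each has $\int(\varphi^{(n)})^2\ge c\varepsilon_N^2h_N^D$, where the integral is over the part of $\mathcal X$ within $Ch_N$ of a maximizer of $|\varphi^{(n)}|$. By (2), the sum of these integrands is at most $C\varepsilon_N^2$ at every point. There are therefore $O(h_N^{-D})$ such steps.

For (b), apply (7) with $A=\{x_n\}$, $g=\varphi^{(n)}$ and $r=C_1h_N$. If $C_1$ is large, then $Cr^{-\nu}s_{n-1}<1$. Hence $|\varphi^{(n)}|$ is maximized within $C_1h_N$ of $x_n$. For $x_n\in\Gamma^{h_N}$, the integral above is thus over a subset of $\Gamma^{Ch_N}$, which has volume $O(h_N^{D-1})$. There are $O(h_N^{-1})$ such steps.

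Apply these bounds with $N_j=N^{2^{-j}}$ in place of $N$, until $N_j$ falls below a fixed threshold. Since $h_{N_j}=2^{j/(2\nu)}h_N\ge h_N$, both counts are bounded by geometric sums of the stated orders. ∎

*Proof of Theorem 2.* The event holds whenever all objectives are uniformly close to $-|x-x_0|^2$, where $x_0$ is the center of $\mathcal X$. It therefore has positive probability.

Lemmas 9 and 10(a) give the upper bound on the count. By Theorem 1 and Lemma 5(c), every ball of radius $Ch_N$ centered in $\mathcal X$ contains an evaluation of each objective. Packing such balls into $\mathcal X\setminus U$ gives the lower bound.

The upper bound on the count leaves some point of $\mathcal X$ at distance at least $ch_N$ from all evaluations. Lemma 5(c) then gives $s_N\ge c\varepsilon_N$. ∎

## B Proofs for the Examples

Put $\mathcal X'=[-\frac32,\frac32]^2$, $K=[-\frac1{10},\frac1{10}]^2$ and $\Delta=\{x\in\mathcal X:t+y\ge3\}$. Note that $f^\dagger=f^\circ$ on $\mathcal X'$ and outside $\Delta$.

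### B.1 Geometry of the Front

For a pair of objectives $g$, let $J_g=\det\nabla g$. Direct calculation gives $J_{f^\circ}=-8yf_1^\circ f_2^\circ$. Suppose that $g$ is within a small $\eta$ of $f^\circ$ or $f^\dagger$ in $C^2$. By the implicit function theorem, the zeros of $J_g$ in $\mathcal X'$ form a graph $y=y_g(t)$ with $\|y_g\|_{C^1}\le C\eta$.

Each $g_m$ has a unique maximizer $p_m^g$ in $\mathcal X'$. It is within $C\eta$ of $\pm p$ and lies on the graph. Along the graph, $g_m$ increases strictly up to $p_m^g$ and then decreases strictly. Near $p_m^g$ this follows because the Hessian is close to $-2I$, and elsewhere it follows from $C^1$ closeness. Let $\Gamma_g$ be the arc between $p_2^g$ and $p_1^g$.

Projection onto $[-p,p]$ strictly improves both components of $f^\circ$ at every point off that segment. For small $\eta$, Pareto points of $g$ are therefore near the segment, apart from points of $\Delta$ in the second example. At an interior Pareto point, $J_g=0$. It follows that the Pareto set is $\Gamma_g$ in the first example and is contained in $\Gamma_g\cup\Delta$ in the second.

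**Lemma 11.** *For small $\eta$, suppose that $f$ and $\mu=\mu_N$ are both within $\eta$ of $f^\circ$, or both within $\eta$ of $f^\dagger$. Then, with an absolute constant $c>0$,*
$$R_N\ge c\int_{-1/20}^{1/20}J_f(t,y_\mu(t))^2\,dt.\tag{12}$$
*In the first case, with $e=f-\mu$ and a constant depending only on $r^{\rm ref}$,*
$$R_N\le C\Big(\int_{\Gamma_\mu}|\nabla e|^2+\sum_{m=1}^2|\nabla e(p_m^\mu)|^2\Big).\tag{13}$$

*Proof.* Put $q=f_1-f_2$ and $\Psi_S(T)=\sup_{x\in S}\min(f_1(x),f_2(x)+T)$. Slicing the dominated region along diagonals gives
$$\mathrm{HV}(S)=\int\big(\Psi_S(T)-\max(r_1^{\rm ref},r_2^{\rm ref}+T)\big)_+\,dT.\tag{14}$$
Only a bounded range of $T$ contributes.

On a fixed thin rectangle around $[-p,p]$, we have $\partial_tq\ge c$, so $(q,y)$ are coordinates. Write $f_1=F(q,y)$. The chain rule gives $\partial_yF=J_f/\partial_tq$. For $f^\circ$, we have $\partial_y^2F=-8f_1^\circ f_2^\circ/\partial_tq<0$ on the segment. Choosing first the rectangle and then $\eta$ small enough ensures that $-C\le\partial_y^2F\le-c$ throughout the rectangle.

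For $x\in\Gamma_\mu$, let $x^*$ be the point of the rectangle on the graph of $y_f$ with $q(x^*)=q(x)$. Since $\partial_yF$ vanishes at $x^*$,
$$cJ_f(x)^2\le f_1(x^*)-f_1(x)\le CJ_f(x)^2.\tag{15}$$
Along $\Gamma_\mu$, the derivative $dq/dt$ lies between two positive constants.

*Lower bound.* Let $x\in\Gamma_\mu$ with $|t|\le\frac1{20}$. Points of $\Gamma_\mu$ to its left have smaller $f_1$. Points to its right, and points of $\Delta$, have smaller $f_2$. Therefore $\Psi_{S_N}(q(x))\le f_1(x)$, whereas $\Psi_{\mathcal X}(q(x))\ge f_1(x^*)$. Also $f(x)>(\frac14,\frac14)\ge r^{\rm ref}$. Now (14) and (15) give (12).

*Upper bound.* Write $q(\Gamma_\mu)\cap q(\Gamma_f)=[T_-,T_+]$. If $T=q(x)$ lies in this interval, with $x\in\Gamma_\mu$, then $x^*$ is Pareto optimal and $\Psi_{\mathcal X}(T)=f_1(x^*)$. Since $J_\mu(x)=0$, (15) gives
$$\Psi_{\mathcal X}(T)-\Psi_{S_N}(T)\le C|\nabla e(x)|^2.$$

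For $T>T_+$, take $x\in\Gamma_\mu$ with $q(x)=T_+$. The difference is then at most $f_1(p_1^f)-f_1(x)\le C|x-p_1^f|^2$. Since $T_+=\min(q(p_1^\mu),q(p_1^f))$ and $f_1$ is strongly concave near $p$,
$$|x-p_1^f|\le C|p_1^\mu-p_1^f|\le C|\nabla f_1(p_1^\mu)|=C|\nabla e_1(p_1^\mu)|.$$
The case $T<T_-$ is symmetric. Integrating proves (13). ∎

### B.2 Proof of Theorem 3

Let $\mathcal O$ be the open ball in the theorem. On $\{f\in\mathcal O\}$, almost surely $\mu_N\in\mathcal O$ for all large $N$.

*Upper bound.* By Lemma 5(a), every partial derivative has posterior variance at most $Cs_N^{2-2/\nu}$. On $\{\mu_N\in\mathcal O\}$, the arc and points in (13) are $\mathcal F_N$-measurable. The bracket in (13) thus has conditional expectation at most $Cs_N^{2-2/\nu}$. Theorem 1 and Markov's inequality give $R_N=O_P(\varepsilon_N^{2-2/\nu})$ on $\{f\in\mathcal O\}$.

*Lower bound.* For $f\in\mathcal O$, the supported set is near $[-p,p]$ and hence interior. It misses $K$, because on $K$
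$$\lambda\cdot f\le e^{-0.81}+\eta<\tfrac12-\eta\le\max\lambda\cdot f.$$
By Lemma 9, the hypothesis of Lemma 10 holds for $K$.

For $B\ge1$, let $\mathcal E_{N,B}\in\mathcal F_N$ be the event that $\mu_N\in\mathcal O$ and at most $B/h_N$ evaluated points lie within $h_N$ of the arc in (12). Lemma 10(b) gives
$$\lim_{B\to\infty}\limsup_{N\to\infty}\mathbb P(\{f\in\mathcal O\}\setminus\mathcal E_{N,B})=0.\tag{16}$$

On $\mathcal E_{N,B}$, remove from $[-\frac1{20},\frac1{20}]$ every $t$ within $h_N/(100B)$ of the first coordinate of one of these points. The remaining set $I$ has length at least $0.08$. For $t\in I$, the point $x(t)=(t,y_{\mu_N}(t))$ is at distance at least $h_N/(100B)$ from every evaluation.

Condition on $\mathcal F_N$ and on the whole of $f_2$, with $\|f_2-f_2^\circ\|_{C^2}<\eta$. This leaves $f_1$ with its Gaussian posterior law. The variable $J_f(x(t))$ is the derivative of $f_1$ along a known vector of length $|\nabla f_2(x(t))|\ge c$. By Lemma 5(c), its standard deviation is at least $c_Bh_N^{\nu-1}$. For $\zeta>0$, the conditional probability that $|J_f(x(t))|\le\zeta h_N^{\nu-1}$ is therefore at most $C_B\zeta$.

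By Markov's inequality, the probability that this occurs on at least half of $I$ is at most $2C_B\zeta$. Hence (12) gives
$$\mathbb P\big(f\in\mathcal O,\ \mathcal E_{N,B},\ R_N<c\zeta^2h_N^{2\nu-2}\big)\le2C_B\zeta.$$
Choose $B$ large using (16), and then $\zeta$ small. Since $h_N^{2\nu-2}=(\log N)^{-(\nu-1)/\nu}$, the lower bound follows. The bound on $\mathbb ER_N$ follows because $R_N\ge0$ and $\mathbb P(f\in\mathcal O)>0$. ∎

### B.3 Proof of Theorem 4

Let $\Sigma^\circ$ be the supported set of $f^\circ$. Choose $r\le1$ with $(\Sigma^\circ)^{3r}\subset\operatorname{int}\mathcal X\setminus K$. Put $A_0=(\Sigma^\circ)^r$ and $A=A_0\cup\{z\}$.

**Lemma 12.** *The following holds for small $\eta$. Suppose that $\|g-f^\dagger\|_{C^2}<\eta$, and that $u\in C^1$ satisfies $|u|\le\eta$ on $\mathcal X$ and $|\nabla u|\le\eta$ on $\Delta$. Then every maximizer of $\lambda\cdot g+u$ lies in $A$. It equals $z$ if $\lambda_1\ge0.6$, and lies in $A_0$ if $\lambda_1\le0.1$.*

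*Proof.* Outside $A_0\cup\Delta$, the function $\lambda\cdot f^\dagger=\lambda\cdot f^\circ$ is below $\max\lambda\cdot f^\dagger$ by a uniform margin. So there is no maximizer there.

On $\Delta$ we have $\lambda\cdot f^\circ\le e^{-2}<0.14$ and $|\nabla(\lambda\cdot f^\circ)|\le2\sqrt2e^{-2}<0.39$. A maximizer $x\in\Delta$ has $\lambda\cdot f^\dagger(x)\ge0.4$, and so $2\lambda_1\beta(x)\ge0.26$. This is impossible if $\lambda_1\le0.1$.

Both partial derivatives of $\beta$ are at least $3\beta$. At such a maximizer, both partial derivatives of $\lambda\cdot g+u$ are therefore at least $0.78-0.39-C\eta>0$. This forces $x=z$.

Finally, if $\lambda_1\ge0.6$, then $\lambda\cdot f^\dagger(z)\ge1.2$, while $\lambda\cdot f^\dagger\le1$ outside $\Delta$. So every maximizer lies in $\Delta$. ∎

On the event of Theorem 4, the lemma applies to $g=\mu_n$ for all large $n$.

*Expectation over scalarizations.* Lemma 7, with $\Lambda_0=\{\lambda_1\le0.1\}$, gives $\sup\alpha_n\ge n^{-C}$. We verify (10) and (11) for $x\in K$ and the present set $A$.

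Apply Lemma 8 to $\varphi_x$, with the set $\{x\}$ and radius $\frac12$. It gives
$$\sup_\Delta|\nabla\varphi_x|\le C\|\varphi_x\|_\infty,\qquad|\varphi_x(z)|\le Cs_P(z)s_n.\tag{17}$$
The first inequality and Lemma 12 imply (10).

For (11), let $L$ be a signed measure on $A$ and put $b=\sup_y|L(\varphi_y)|$. Its representer in $H_P$ decomposes as $g=g'+L(\varphi_z)\varphi_z$, where $g'$ is its representer in $H_{P\cup\{z\}}$. Thus $\|g'\|_\infty\le2bs_n$. Lemma 8, with design $P\cup\{z\}$ and set $A_0$, gives $|g'(x)|\le Cbs_ns_P(x)$.

The identity $s_P(z)\varphi_z(x)=s_P(x)\varphi_x(z)$ and (17) give $|\varphi_z(x)|\le Cs_ns_P(x)$. This also holds if $z\in P$, since then $\varphi_z=0$. Hence $|g(x)|\le Cbs_ns_P(x)$, which gives (11).

The last part of the proof of Lemma 9 now establishes the hypothesis of Lemma 10 for $K$. The lower-bound argument of Section B.2 applies from that point on, with $\mathcal O$ centered at $f^\dagger$.

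*Random scalarizations.* The selected weight has $\lambda_1\in[0.6,0.9]$ at a positive limiting fraction of the steps. By (3), for large $N$ there is such a step $n+1\in(N/2,N]$ with $\|\varphi^{(n+1)}\|_\infty\le N^{-1/3}$. Lemma 5(a) then gives
$$\|\varphi^{(n+1)}\|_{C^1(\mathcal X)}\le\zeta_N:=CN^{-(1-1/\nu)/3}.$$

By Lemma 12, the corner is the maximizer before this update, and remains so unless $|Z|\zeta_N>\eta$. By (4), the selected acquisition value is at most $C\exp(-c/\zeta_N^2)$. Combining this with (1) and Lemma 6 gives $s_N\le s_n\le C\zeta_N$.

Finally, (6) gives $R_N=O_P(\zeta_N\sqrt{\log N})$. This is $O_P(N^{-1/6})$ because $\nu>2$. ∎
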